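\documentclass[journal,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}

\title{Resilient Consensus on Voronoi Graphs\\ via Sliding Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of robots can agree on a value despite misbehaving members by running W-MSR consensus, provided that its communication graph is sufficiently robust. Robustness is hard to test, so graphs that have it by construction are valuable. Saulnier, Zhou, Pappas, and Kumar proved that a planar Delaunay triangulation on at least three robots is $(2,2)$-robust and, through a long case analysis, that with at least five robots it becomes $(3,3)$-robust when two-hop neighbors are connected. In this paper, we obtain both theorems from one short argument with no case analysis: a clique slides through the graph one vertex at a time, and we stop it at the moment a given set loses its majority. The argument applies to any number of hops. For every $K\geq1$ and every planar triangulation on at least $2K+1$ robots, connecting all robots within $K$ hops gives a $(K+1,2K)$-robust graph. This also confirms the pattern that those authors observed numerically for larger $K$.
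\end{abstract}

\section{Introduction}
Robots that cover or explore a large area usually talk to only a few teammates, and they depend on consensus to turn these local exchanges into a common decision. Ordinary averaging gives no protection against a robot that ignores the protocol. The Weighted Mean-Subsequence-Reduced (W-MSR) algorithm of LeBlanc \emph{et al.} supplies this protection by having each robot discard extreme values~\cite{LeBlanc2013}. Its guarantees rest on a graph property called $(r,s)$-robustness~\cite{LeBlanc2012}, and deciding robustness is coNP-complete~\cite{Zhang2015}. Much work has therefore gone into networks whose robustness is known in advance, including triangular networks~\cite{Saldana2016}, formations on lattices~\cite{Guerrero2019}, and circulant graphs~\cite{Usevitch2017}.

Saulnier \emph{et al.}~\cite{Saulnier2022} added to this list the graph of Voronoi neighbors, or Delaunay triangulation, which is already available in many coverage algorithms~\cite{Cortes2004}. They showed that it is $(2,2)$-robust for $N\geq3$ robots. Their main theorem states that for $N\geq5$ its two-hop extension is $(3,3)$-robust. The proof, which is the only earlier one we know of, classifies the components of two vertex sets, selects and reroutes a path between them, and examines the surroundings of that path in cases nested four levels deep. For three or more hops they expected such proofs to grow quickly in complexity, and they reported numerical evidence instead.

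In this work, we replace the case analysis with a count. We walk through the triangles and record the next $2K+1$ distinct robots that the walk meets. These robots are always within $K$ hops of one another, and the record changes by at most one robot per step. If a set has a majority in one record and a minority in another, then some record contains exactly $K$ of its members, and each of them has $K+1$ neighbors outside the set. For $N\geq 2K+1$ this gives $(K+1,2K)$-robustness of the $K$-hop graph. The two theorems of~\cite{Saulnier2022} follow by taking $K=1$ and $K=2$. The proof uses no earlier result on robustness.

Several ingredients have precedents. The proof of $(2,2)$-robustness in~\cite{Saulnier2022} looks for a place where a path of neighbors leaves a set, and our final step extends that idea. Moving a clique by exchanging one vertex at a time is the ``rolling'' used in clique percolation by Der\'enyi \emph{et al.}~\cite{Derenyi2005}. Counting among consecutive nodes appears in robustness bounds for one-dimensional and circulant networks~\cite{Zhang2015,Usevitch2017}. Our distance estimate is the standard count by distance layers for graphs without a cut vertex. What we add is the construction of sliding cliques from a walk through the triangles, and its use in proving robustness.

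\section{Background}
\label{sec:background}
Let $\calV$ be a set of $N$ robots at distinct points of the plane, not all on one line. A \emph{triangulation} of $\calV$ divides its convex hull into triangles whose corners are exactly the points of $\calV$, so that any two triangles meet in a common edge, in a common corner, or not at all. We write $\calG_\Delta$ for the graph formed by the edges of a triangulation. The Voronoi communication graph of~\cite{Saulnier2022} is the case of a Delaunay triangulation. As in the proofs given there, all bounded faces are triangles, so ties among cocircular robots are resolved by adding diagonals. Section~\ref{sec:degenerate} explains why these conventions are needed.

For $K\geq1$, the \emph{enhanced graph} $\calG_{\Delta K}$ joins two distinct robots whenever their distance in $\calG_\Delta$ is at most $K$ hops. Thus $\calG_{\Delta1}=\calG_\Delta$. A \emph{clique} is a set of pairwise adjacent vertices. Given a graph on $\calV$ and a set $\calS\subseteq\calV$, let $\calX^r_{\calS}$ consist of those members of $\calS$ that have $r$ or more neighbors in $\calV\setminus\calS$.

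\begin{definition}[$(r,s)$-robust~\cite{LeBlanc2012}]
\label{def:robust}
A graph on $\calV$ is $(r,s)$-robust if any two disjoint non-empty sets $\calS_1,\calS_2\subset\calV$ meet one or more of these conditions:
\begin{enumerate}
\item $\calX^r_{\calS_1}=\calS_1$;
\item $\calX^r_{\calS_2}=\calS_2$;
\item $|\calX^r_{\calS_1}|+|\calX^r_{\calS_2}|\geq s$.
\end{enumerate}
\end{definition}

The property is preserved when $s$ is lowered and when edges are added.

In a round of W-MSR with parameter $F$, a cooperative robot drops the $F$ highest received values above its own and the $F$ lowest below its own, or all such values on a side that has fewer than $F$. It then takes a convex combination of its own value and those remaining, with weights bounded below by a fixed positive constant. A non-cooperative robot may send any value, but in each round it sends the same one to all of its neighbors. \emph{Resilient consensus} means that the cooperative robots converge to a common value within the range of their initial values.

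LeBlanc \emph{et al.}~\cite{LeBlanc2013} proved that W-MSR achieves resilient consensus on a fixed graph in each of the following situations:
\begin{itemize}
\item the graph is $(F+1,F+1)$-robust and at most $F$ robots are non-cooperative (the \emph{$F$-global} model);
\item the graph is $(2F+1,1)$-robust and each cooperative robot has at most $F$ non-cooperative neighbors (the \emph{$F$-local} model).
\end{itemize}
We use these two facts only in Corollary~\ref{cor:wmsr}.

\section{Resilience of Voronoi Graphs and Their Extensions}
\label{sec:main}
In this section, we treat the triangulation and all of its enhanced graphs together.

\begin{theorem}
\label{thm:main}
Let $K\geq1$, and let $\calG_\Delta$ be a triangulation, Delaunay or otherwise, of $N\geq2K+1$ robots in the plane. Then $\calG_{\Delta K}$ is $(K+1,2K)$-robust, and hence $(K+1,K+1)$-robust.
\end{theorem}

In the proof, a triangle is identified with the set of its three corners, and distance always means the number of hops in $\calG_\Delta$.

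\begin{IEEEproof}
Any two triangles are linked by a sequence of triangles in which consecutive ones share an edge. Indeed, join their interiors by a line segment that avoids every robot, and list the triangles it crosses. By concatenating such sequences, we obtain a walk $T_1,T_2,\ldots$ that visits every triangle infinitely often and satisfies $|T_t\cap T_{t+1}|\geq2$.

For each $t$, the nested sets
\begin{equation}
\label{eq:unions}
T_t,\quad T_t\cup T_{t+1},\quad T_t\cup T_{t+1}\cup T_{t+2},\quad\ldots
\end{equation}
start with three robots, gain at most one at a time, and eventually equal $\calV$. Let the \emph{window} $W_t$ be the set in \eqref{eq:unions} that has exactly $2K+1$ robots. Every robot lies in some window, since $T_t\subseteq W_t$.

\emph{1) Consecutive windows differ by at most one exchange.}
Write $W_t=T_t\cup U$, where $U=T_{t+1}\cup\cdots\cup T_e$ may be empty. The unions starting at $T_{t+1}$ are nested and $|U|\leq2K+1$, so $U\subseteq W_{t+1}$. Hence $W_t\setminus W_{t+1}\subseteq T_t\setminus T_{t+1}$, which has at most one element. Since the two windows have the same size, the claim follows.

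\emph{2) Every window is a clique of $\calG_{\Delta K}$.}
Let $u,v\in W_t$ be at distance $d\geq1$. Among the triangles forming $W_t$, walk forward or backward from one containing $u$ to one containing $v$. For $0<j<d$, consider the first triangle on the way that has a corner $w$ at distance greater than $j$ from $u$. This is not the starting triangle, so it shares two corners with the one before it. These two are within distance $j$ of $u$ and are adjacent to $w$, so their distance from $u$ is exactly $j$. Thus $W_t$ contains $u$, $v$, and two robots at each of the distances $1,\ldots,d-1$ from $u$. It follows that $2d\leq2K+1$, and so $d\leq K$.

\emph{3) Some window has exactly $K$ robots in $\calS_1$.}
Here $\calS_1,\calS_2$ are disjoint non-empty sets for which Conditions~1 and~2 of Definition~\ref{def:robust} fail in $\calG_{\Delta K}$ with $r=K+1$. For $a=1,2$, choose $u_a\in\calS_a$ with at most $K$ neighbors outside $\calS_a$. By Step~2, a window containing $u_a$ has at most $K$ robots outside $\calS_a$. Therefore $|W_t\cap\calS_1|$ is at least $K+1$ for a window containing $u_1$, and at most $K$ for a window containing $u_2$. By Step~1 this count changes by at most one as $t$ advances, so it equals $K$ for some $t$.

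In that window, each of the $K$ robots in $\calS_1$ is adjacent to the $K+1$ robots outside $\calS_1$. Hence $|\calX^{K+1}_{\calS_1}|\geq K$. By symmetry $|\calX^{K+1}_{\calS_2}|\geq K$, and Condition~3 holds with $s=2K\geq K+1$.
\end{IEEEproof}

\begin{corollary}[Theorems 1 and 2 of~\cite{Saulnier2022}]
The Delaunay triangulation $\calG_\Delta$ is $(2,2)$-robust when $N>2$, and $\calG_{\Delta2}$ is $(3,3)$-robust when $N>4$.
\end{corollary}
\begin{IEEEproof}
Take $K=1$ and $K=2$ in Theorem~\ref{thm:main}.
\end{IEEEproof}

For $K=2$ the theorem gives $s=4$. This stronger count also appears inside the proof in~\cite{Saulnier2022}.

\begin{corollary}
\label{cor:wmsr}
Let $F\geq1$, and fix a triangulation of $N$ robots. W-MSR with parameter $F$ achieves resilient consensus on $\calG_{\Delta F}$ under the $F$-global model if $N\geq2F+1$. It does so on $\calG_{\Delta(2F)}$ under the $F$-local model if $N\geq4F+1$.
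\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} with $K=F$ and with $K=2F$, and use the two results of~\cite{LeBlanc2013} stated in Section~\ref{sec:background}.
\end{IEEEproof}

\section{Examples}
We give three examples. The first illustrates the windows, the second shows that the guarantee is tight, and the third explains the conventions on robot positions. None is needed for the proof above.

\subsection{Windows Around a Robot of Degree Three}
Let $K=2$, let robot $x$ lie inside the triangle with corners $a,b,c$, and suppose that the walk begins
\[
\{a,b,x\},\ \{a,c,x\},\ \{b,c,x\},\ \{b,c,y\},\ \{c,y,z\}.
\]
Then $W_1=W_2=\{a,b,c,x,y\}$ and $W_3=\{b,c,x,y,z\}$. The first window needs four triangles, because the first three have only four corners between them. This is why the size of a window is measured in robots and not in triangles. With that choice, the walk may revisit robots freely and no configuration needs separate treatment.

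\subsection{Two Lines}
The ``two lines'' formation was tested in~\cite{Saulnier2022} for $N=11$ and $N=19$. We can now determine its largest robustness level $r=s$ whenever $N\geq2K+2$.

\begin{theorem}
\label{thm:tight}
Let $K\geq1$ and $N\geq2K+2$. Place robot $v_i$ at $(i,0)$ for even $i$ and at $(i,\sqrt3)$ for odd $i$, where $1\leq i\leq N$. For the Delaunay triangulation of these robots, $\calG_{\Delta K}$ is neither $(K+1,2K+1)$-robust nor $(K+2,K+2)$-robust.
\end{theorem}
\begin{IEEEproof}
The equilateral triangles $\{v_i,v_{i+1},v_{i+2}\}$ tile the convex hull. They are faces of a triangular lattice, so their circumscribed discs contain no other robot, and they form the Delaunay triangulation. Distinct robots $v_i,v_j$ are therefore adjacent in $\calG_{\Delta K}$ exactly when $|i-j|\leq2K$.

Take $\calS_1=\{v_1,\ldots,v_{K+1}\}$ and $\calS_2=\calV\setminus\calS_1$. Robot $v_1$ has only $K$ neighbors in $\calS_2$, so $|\calX^{K+1}_{\calS_1}|\leq K$. A robot of $\calX^{K+1}_{\calS_2}$ must be adjacent to all of $\calS_1$, including $v_1$, so $|\calX^{K+1}_{\calS_2}|\leq K$. Both $\calS_1$ and $\calS_2$ have more than $K$ members, so all three conditions fail for $(r,s)=(K+1,2K+1)$. Finally, $\calX^{K+2}_{\calS_2}$ is empty and $|\calX^{K+2}_{\calS_1}|\leq K$, so they also fail for $(r,s)=(K+2,K+2)$.
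\end{IEEEproof}

Together with Theorem~\ref{thm:main}, this shows that the largest level is exactly $r=s=K+1$, in agreement with the entries of \cite[Table~II]{Saulnier2022} for which $N\geq2K+2$.

\subsection{Degenerate Positions}
\label{sec:degenerate}
Suppose that Voronoi cells count as neighbors only when they share a boundary of positive length. Degenerate positions can then produce a graph that is not a triangulation, and the conclusion can fail, already for $K=2$. Collinear robots produce a path, whose two-hop extension has an endpoint of degree two. That endpoint and its complement violate $(3,3)$-robustness. Six robots on a regular hexagon produce a cycle. If the cycle is split into two arcs of three robots, every robot has only two neighbors in the opposite arc in the two-hop extension, so $(3,3)$-robustness fails again.

Cocircular robots cause no difficulty if the faces are triangulated, as in Section~\ref{sec:background}. The same holds if cells that touch at a point also count as neighbors, since for non-collinear robots that graph contains a Delaunay triangulation.

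\section{Conclusions}
In this paper, we derived the robustness theorems of~\cite{Saulnier2022} from two properties of a window of $2K+1$ robots: it is a clique in the $K$-hop graph, and it moves by exchanging one robot at a time. The same proof shows that the $K$-hop extension of any planar triangulation on at least $2K+1$ robots is $(K+1,2K)$-robust. The two lines formation shows that the value $2K$ cannot be raised in general.

Geometry entered only in the construction of the walk. The proof therefore applies unchanged to any graph on at least $2K+1$ vertices that is covered by a finite sequence of triangles in which consecutive ones share an edge. One direction for future work is to find conditions on a formation that guarantee more robustness than this worst case, as many of the random formations in~\cite{Saulnier2022} exhibit. Another is to determine how many edges of $\calG_{\Delta K}$ can be saved by choosing the walk carefully, since the proof uses only the edges that lie within windows.

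\end{document}
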